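# Quantum speedups for checking graph sparsifiers and approximating Laplacian spectra

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sparsifier lets us answer questions about a dense graph by looking at a sparse one. Let $G$ and $H$ be weighted graphs on the same $n$ vertices, with Laplacians $L_G$ and $L_H$. We call $H$ an *$\varepsilon$-spectral approximation* of $G$ if

$$(1-\varepsilon)\,x^TL_Gx\le x^TL_Hx\le(1+\varepsilon)\,x^TL_Gx\qquad\text{for all }x\in\mathbb R^n,$$

and an *$\varepsilon$-cut approximation* if this holds for all $x\in\{0,1\}^n$. A sparsifier is an approximation that is also a sparse reweighted subgraph. Sparsifiers of both kinds exist with $\widetilde O(n/\varepsilon^2)$ edges [BK96, ST11]. Apers and de Wolf [AdW19] proved that, for $\varepsilon\gtrsim n^{-1/2}$, constructing either kind takes $\widetilde\Theta(n^{3/2}/\varepsilon)$ quantum queries to the adjacency matrix of $G$.

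Their lower bound works by forcing the algorithm to output many hidden edges. Suppose instead that we are handed $H$, perhaps by a heuristic, by an untrusted party, or from an earlier version of $G$. *How many queries does it take to check that $H$ is correct?* To our knowledge this question has not been studied. The obvious method is to construct a second sparsifier and compare the two.

We show that the answer separates the two kinds of sparsifier, and that the stronger guarantee is the cheaper one to check. We also show that all Laplacian eigenvalues can be approximated more cheaply than by constructing a sparsifier. The table lists our bounds for $\varepsilon$ between $\Theta(1/n)$ and a small constant. "Checking" means distinguishing error at most $\varepsilon$ from error above $(1+c)\varepsilon$, for a small constant $c>0$.

| Task | Using [AdW19] | Upper bound here | Lower bound here |
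|---|---|---|---|
| Check a spectral sparsifier | $\widetilde O(n^{3/2}/\varepsilon)$ | $\widetilde O(n/\varepsilon)$ | $\Omega(n/\sqrt\varepsilon)$ |
| Check a cut sparsifier | $\widetilde O(n^{3/2}/\varepsilon)$ | no improvement | $\Omega(n^{3/2}/\sqrt\varepsilon)$ |
| All eigenvalues to relative error $\varepsilon$ (polynomially bounded weights) | $\widetilde O(n^{3/2}/\varepsilon)$ | $\widetilde O(n^{3/2}/\sqrt\varepsilon)$ | $\Omega(n^{3/2}/\sqrt\varepsilon)$ |

**Model.** Our results concern *query* complexity in the adjacency matrix model. A query returns the weight $w_e\ge0$ of a vertex pair $e$, and all other operations are free. "With high probability" means with probability $1-O(1/n)$. The lower bounds hold already for success probability $2/3$. The notation $\widetilde O$ hides factors polylogarithmic in the input size and the inverse accuracy. We write $L_G=\sum_ew_e\chi_e\chi_e^T$, with $\chi_e$ the signed incidence vector of $e$, and $L^{+/2}$ for the square root of the pseudoinverse of $L$.

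**Tools.** An *$\alpha$-encoding* of a matrix $X$ is a unitary whose top-left block is $X/\alpha$. We use the following standard facts, of which the first three can be found in [GSLW19]. The approximation errors in (T2) and (T3) can be made inverse-polynomially small at logarithmic cost. Our algorithms make polynomially many calls, so we suppress these errors.

* **(T1)** A known matrix of norm at most $\alpha$ has an $\alpha$-encoding that makes no queries. A diagonal matrix with entries in $[0,1]$, each a known function of one weight, has a $1$-encoding that makes two queries. Normalizations multiply under products and add under sums.
* **(T2)** If $\|X\|\le\sqrt2$ and $\alpha\ge2$, then $\widetilde O(\alpha)$ uses of an $\alpha$-encoding of $X$ give a $2$-encoding. If $X$ is Hermitian with spectrum in $[2/3,2]$, then $\widetilde O(1)$ uses of an $O(1)$-encoding of $X$ give an $O(1)$-encoding of $X^{-1}$.
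* **(T3)** For Hermitian $X$, phase estimation measures its eigenvalue to additive error $\gamma$ with $\widetilde O(\alpha/\gamma)$ uses of an $\alpha$-encoding.
* **(T4)** Suppose that a unitary prepares a state on which we make a measurement. With $T$ uses of the unitary and its inverse, the probability $p$ of an event can be estimated to error $O(\sqrt p/T+1/T^2)$ [BHMT02]. With $\widetilde O(T)$ uses, the probabilities of polynomially many disjoint events can all be estimated to error $1/T$ [vA21]. Logarithmically many repetitions make both estimates hold with high probability.

## 2 Quantum query complexity of checking sparsifiers

Our first result is an algorithm for checking spectral approximations. It needs no assumption on the weights or the structure of either graph.

**Theorem 1.** *Let $H$ be an explicitly given weighted graph on the $n$ vertices of $G$. Let $\varepsilon\ge0$ and $\delta>0$ satisfy $\varepsilon+\delta\le1/2$. There is a quantum algorithm that makes $\widetilde O(n/\delta)$ adjacency matrix queries to $G$ and, with high probability, accepts if $H$ is an $\varepsilon$-spectral approximation of $G$ and rejects if $H$ is not an $(\varepsilon+\delta)$-spectral approximation.*

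This saves a factor $\sqrt n$ over constructing a second sparsifier. For constant $\delta$, checking all quadratic forms costs the same, up to logarithms, as one Grover search for an edge. One more Grover search checks that every edge of $H$ is present in $G$. The closest earlier result we know is by Jarret, Jeffery, Kimmel and Piedrafita [JJKP18]. They estimate the spectral gap of an unweighted graph, which amounts to a one-sided comparison with a multiple of the complete graph.

The usual way to find an extreme eigenvalue combines phase estimation with amplitude amplification [PW09]. The difficulty for general $H$ is that the cost of accessing $L_H^{+/2}L_GL_H^{+/2}$ depends on the direction, and can be as high as $n$ queries. A trace bound shows that there are few expensive directions. This suggests a square root of a sum of squared costs, as in Ambainis's variable-time search [Amb10]. However, a violating eigenvector may mix directions of all costs. We handle this with a family of congruent matrices that damp the expensive directions without creating false violations.

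The dependence on $n$ in Theorem 1 is optimal up to logarithms, and the theorem has no analogue for cuts.

**Theorem 2.** *There is a constant $c>0$ such that the following holds in the adjacency matrix model for $1/(cn)\le\varepsilon\le c$. In each part, $H$ is a suitable fixed graph with $O(n)$ edges that is promised to be a reweighted subgraph of $G$.*

1. *Deciding whether $H$ is an $\varepsilon$-spectral approximation of $G$, or not a $2\varepsilon$-spectral approximation, requires $\Omega(n/\sqrt\varepsilon)$ quantum queries and $\Omega(n^2)$ classical queries.*
2. *Deciding whether $H$ is an $\varepsilon$-cut approximation of $G$, or not a $(1+c)\varepsilon$-cut approximation, requires $\Omega(n^{3/2}/\sqrt\varepsilon)$ quantum queries.*

Thus, for small constant $\varepsilon$ and the gap in part 2, checking takes $\widetilde\Theta(n)$ queries for spectral sparsifiers and $\widetilde\Theta(n^{3/2})$ queries for cut sparsifiers.

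### 2.1 The algorithm

The main step is a statement about arbitrary vectors.

**Lemma 3.** *Let $a_1,\dots,a_N$ be known unit vectors in $\mathbb R^d$, with $d\le N$. Suppose we can query the entries of $y\in[0,3]^N$, and let $M=\sum_iy_ia_ia_i^T$. For $0<\delta\le1/2$, each of the following can be done with high probability using $\widetilde O(\sqrt N/\delta)$ queries:*

* *(a) distinguish $M\preceq I$ from $\lambda_{\max}(M)\ge1+\delta$;*
* *(b) distinguish $M\succeq I$ from $\lambda_{\min}(M)\le1-\delta$.*

*Proof.* In both problems, call an input *good* in the first case and *bad* in the second. Let $A$ be the matrix with rows $a_i^T$, and let $X=\operatorname{diag}(\sqrt{y})A$, so that $M=X^TX$. The matrix $K=I+A^TA$ is known, and satisfies $K\succeq I$ and $\operatorname{tr}K\le2N$. Put $J=\lceil\log_2(2N)\rceil$. For $\kappa\in\{1,2,4,\dots,2^J\}$ define

$$B_\kappa=I+K/\kappa,\qquad
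D_\kappa=\begin{pmatrix}B_\kappa^{-1}&B_\kappa^{-1/2}X^T\\ XB_\kappa^{-1/2}&I\end{pmatrix}.$$

Since $\|AB_\kappa^{-1/2}\|\le\sqrt\kappa$, (T1) gives an $O(\sqrt\kappa)$-encoding of $D_\kappa$ with $O(1)$ queries.

Eliminating the second block of the eigenvalue equation shows that $\theta\ne1$ is an eigenvalue of $D_\kappa$ if and only if some unit vector $x$ satisfies

$$Mx=(1-\theta)(I-\theta B_\kappa)x.\tag{1}$$

The corresponding eigenvector is

$$\psi=\big(B_\kappa^{1/2}x,\ -Xx/(1-\theta)\big).\tag{2}$$

*Good inputs.* By (1), $\theta<0$ implies $x^TMx>1$, and $0<\theta<1$ implies $x^TMx<1$. Define the *forbidden interval* to be $(-\infty,0)$ in problem (a) and $(0,1)$ in problem (b). On a good input, no $D_\kappa$ has an eigenvalue in this interval.

*Bad inputs.* We show that some $D_\kappa$ has an eigenvalue well inside the forbidden interval, whose eigenvector overlaps a known state.

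For $b\ge1$, the function $\phi_b(\theta)=(1-\theta)(1-b\theta)$ decreases from $\infty$ to $0$ on $(-\infty,1/b]$. For $\mu\ge0$, let $\theta(\mu,b)$ be the solution of $\phi_b(\theta)=\mu$ in this range. It has the sign of $1-\mu$, and $\theta(\mu,1)=1-\sqrt\mu$. Moreover,

$$|\theta(\mu,tb)|\ge|\theta(\mu,b)|/t\qquad\text{for }t\ge1.\tag{3}$$

To see this, write $\theta=\theta(\mu,b)$. Then $\phi_{tb}(\theta/t)=(1-\theta/t)(1-b\theta)$ is at least $\mu$ if $\theta\ge0$, and at most $\mu$ if $\theta\le0$.

Let $x_\kappa$ be a unit vector that minimizes, in problem (a), or maximizes, in problem (b), the quantity $\theta(x^TMx,\,x^TB_\kappa x)$. Call the optimal value $\theta_\kappa$. It lies in the forbidden interval, because the input is bad and $B_\kappa\succ I$.

We claim that $(x_\kappa,\theta_\kappa)$ satisfies (1). Consider

$$Z=(1-\theta_\kappa)(I-\theta_\kappa B_\kappa)-M.$$

For a unit vector $z$ and $b=z^TB_\kappa z$, we have $z^TZz=\phi_b(\theta_\kappa)-z^TMz$. In problem (a) this is nonnegative, by minimality of $\theta_\kappa$ and monotonicity of $\phi_b$. In problem (b) it is nonpositive: by maximality if $\theta_\kappa\le1/b$, and because $\phi_b(\theta_\kappa)<0$ if $1/b<\theta_\kappa<1$. So $Z$ is semidefinite. Since $x_\kappa^TZx_\kappa=0$, we get $Zx_\kappa=0$, as claimed.

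Next we choose $\kappa$. An extreme eigenvalue $\mu$ of $M$ satisfies $|1-\sqrt\mu|\ge\delta/3$, and $B_{2^J}\preceq2I$. By (3), $|\theta_{2^J}|\ge\delta/6$. Put $\beta_\kappa=x_\kappa^TKx_\kappa/\kappa$. Using $x_\kappa$ as a candidate at $\kappa/2$, (3) gives

$$|\theta_{\kappa/2}|\ge\frac{1+\beta_\kappa}{1+2\beta_\kappa}\,|\theta_\kappa|\ge\frac{|\theta_\kappa|}{1+\beta_\kappa}.$$

Since $\beta_1\ge1$, there is a largest $\kappa$ with $\beta_\kappa\ge1/J$. For this $\kappa$,

$$|\theta_\kappa|\ge\frac\delta6\Big(1+\frac1J\Big)^{-J}\ge\frac\delta{17},
\qquad\theta_\kappa\le\frac1{1+\beta_\kappa}\le1-\frac1{J+1}.$$

So $\theta_\kappa$ is at distance at least $\gamma=\min\{\delta/17,\,1/(J+1)\}$ from the complement of the forbidden interval.

Let $\rho_\kappa$ be the known density matrix proportional to $(I-B_\kappa^{-1})\oplus0$. Its normalizing factor is $\operatorname{tr}(I-B_\kappa^{-1})\le\operatorname{tr}K/\kappa\le2N/\kappa$. With $b=1+\beta_\kappa$, the eigenvector (2) has squared norm

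$$\|\psi\|^2=b+\frac{1-b\theta_\kappa}{1-\theta_\kappa}\le2b.$$

The quadratic form of $(I-B_\kappa^{-1})\oplus0$ at $\psi$ equals $x_\kappa^T(B_\kappa-I)x_\kappa=\beta_\kappa$. Hence

$$\frac{\psi^T\rho_\kappa\psi}{\|\psi\|^2}\ge\frac\kappa{2N}\cdot\frac{\beta_\kappa}{2(1+\beta_\kappa)}\ge\frac{\kappa}{4N(J+1)}=:p_\kappa.$$

*The test.* For each $\kappa$, prepare a purification of $\rho_\kappa$ and run phase estimation on $D_\kappa$ to error $\gamma/3$. Raise a flag if the estimate is at distance at least $\gamma/2$ from the complement of the forbidden interval. This takes $\widetilde O(\sqrt\kappa/\delta)$ queries.

Take the failure probability of phase estimation to be at most $p_\kappa/10$. On a good input, the flag then has probability at most $p_\kappa/10$ for every $\kappa$. On a bad input, it has probability at least $p_\kappa/2$ for some $\kappa$. By (T4), these cases can be distinguished with $\widetilde O(\sqrt{N/\kappa})$ runs. Each of the $J+1$ values of $\kappa$ therefore costs $\widetilde O(\sqrt N/\delta)$ queries. ∎

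*Proof of Theorem 1.* Let $\mathcal E$ be the set of vertex pairs that lie within a component of $H$. For $e\in\mathcal E$ put $R_e=\chi_e^TL_H^+\chi_e$. If $H$ is an $\varepsilon$-spectral approximation, then $L_G\preceq2L_H$. It follows that $w_e=0$ outside $\mathcal E$ and $w_eR_e\le2$ on $\mathcal E$. We search for a pair that violates these conditions, using $\widetilde O(n)$ queries, and reject if we find one.

Otherwise we work on the range of $L_H$, whose dimension is at most $|\mathcal E|$. With the unit vectors $a_e=L_H^{+/2}\chi_e/\sqrt{R_e}$ we have

$$M:=L_H^{+/2}L_GL_H^{+/2}=\sum_{e\in\mathcal E}w_eR_e\,a_ea_e^T.$$

If $H$ is an $\varepsilon$-spectral approximation, then $(1-\varepsilon)M\preceq I\preceq(1+\varepsilon)M$. If it is not an $(\varepsilon+\delta)$-spectral approximation, then $\lambda_{\max}((1-\varepsilon)M)>1+\delta$ or $\lambda_{\min}((1+\varepsilon)M)<1-2\delta/3$. Apply Lemma 3(a) to $(1-\varepsilon)M$ and Lemma 3(b) to $(1+\varepsilon)M$, with $N=|\mathcal E|\le n^2$. ∎

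### 2.2 The lower bounds

We use two known facts.

* For $1\le a\le h/2$, distinguishing $h$-bit strings of weight $a$ from strings of a given weight $a\pm1$ or $a\pm2$ requires $\Omega(\sqrt{ah})$ quantum queries [NW99].
* For partial Boolean functions $f$ and $g$, the quantum query complexity of the block composition $f\circ g$ is $\Omega(\mathrm Q(f)\mathrm Q(g))$ [HLS07, Rei11, Kim13].

As in the minimum cut lower bounds of Apers and Lee [AL20], we hide counting problems in edges attached to heavy clusters. A *heavy star* is a star whose edges have weight $W=n^{10}$.

**Lemma 4.** *Suppose $G$ consists of vertex-disjoint heavy stars and other edges of total weight $O(n^2)$, none with both ends in one star. Form $G'$ by moving every endpoint of these other edges that is a leaf of a heavy star to the center of that star. Then $G'$ is an $O(n^{-4})$-spectral approximation of $G$.*

*Proof.* Fix $x$, and let $E_0\le x^TL_Gx$ be the contribution of the stars to $x^TL_Gx$. Moving an edge $e$ changes $\chi_e^Tx$ by at most $\sqrt{2E_0/W}$. By the triangle inequality, $\sqrt{x^TL_Gx}$ changes by at most $O(n)\sqrt{2E_0/W}$. ∎

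*Proof of Theorem 2, part 1.* Let $a=\lfloor1/(4\varepsilon)\rfloor$. The graph $G$ has two heavy stars, each on about $n/2$ vertices, and a unit edge between their centers. It also has either $a$ or $a+1$ unit edges between their two sets of leaves. The graph $H$ has the same stars and an edge of weight $a+1$ between the centers.

In the first case $H=G'$, so Lemma 4 shows that $H$ is an $\varepsilon$-spectral approximation. In the second case the cut between the stars has relative error $1/(a+2)>2\varepsilon$. There are $\Theta(n^2)$ pairs of leaves, so the quantum bound follows from the counting bound. Fixing $a$ of the edges leaves an OR of $\Theta(n^2)$ bits, which gives the classical bound. ∎

For part 2 we encode a system of parity constraints in the cuts. The hard system is due to Bogdanov, Obata and Trevisan [BOT02], and was used for a quantum lower bound in [AMSS24].

*Proof of Theorem 2, part 2.* By [BOT02], there is a constant $\eta>0$ such that, for all large $r$, some matrix $A\in\mathbb F_2^{10r\times r}$ has three ones per row, thirty ones per column, and every $\eta r$ rows linearly independent. Take $r=\lfloor n/50\rfloor$.

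Define a partial function $f$ on strings $b\in\{0,1\}^{10r}$ of weight $|b|\in[4.75r,\,5.25r]$. Set $f(b)=1$ if $Ax=b$ is solvable, and $f(b)=0$ if every $x$ violates at least $r$ equations.

A uniform $b$ has $f(b)=0$ with probability $1-o(1)$, by Hoeffding's inequality and a union bound over $x$. For uniform $x$, the string $b=Ax$ is $\eta r$-wise independent, and has $f(b)=1$ with probability $1-o(1)$ by Chebyshev's inequality. The acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ [BBC+01]. If $2T\le\eta r$, it has the same mean under both distributions. Hence $\mathrm Q(f)=\Omega(n)$.

*A quadratic objective.* Use $21r$ Boolean variables $z=(x,u,y)$, with one $u_j$ and one $y_j$ for each equation. If equation $j$ involves $x_{j_1},x_{j_2},x_{j_3}$, define over the integers

$$\Phi_b(z)=\sum_j\Big[(x_{j_1}+x_{j_2}+x_{j_3}-u_j-2y_j)^2+(u_j-b_j)^2\Big].$$

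Its minimum is $0$ if $f(b)=1$, and at least $r$ if $f(b)=0$. For a constant $\Lambda$ chosen below, put

$$P_b(z)=\Lambda r+|b|-\Phi_b(z)=\Lambda r-\Phi_0(z)+2\sum_jb_ju_j.$$

Then

$$\max P_b\ge(\Lambda+4.75)r\ \text{ if }f(b)=1,\qquad
\max P_b\le(\Lambda+4.25)r\ \text{ if }f(b)=0.\tag{4}$$

Take two terminals $s,t$ and one vertex for each variable. Identify $z$ with the $s$–$t$ cut that places $v$ on the side of $t$ exactly when $z_v=1$. The edges $st$, $sv$ and $vv'$ have cut indicators $1$, $z_v$ and $z_v+z_{v'}-2z_vz_{v'}$. So $P_b$ is the $s$–$t$ cut function of a graph $\Gamma_b$ with signed weights.

The edge $st$ of $\Gamma_b$ has weight $\Lambda r$. The only dependence on $b$ is an extra weight $2b_j$ on $su_j$. Every nonterminal has bounded degree, and total absolute incident weight at most a constant $\Delta$ that does not depend on $\Lambda$. Set $\Lambda=21\Delta$, which makes $P_b$ nonnegative.

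*The graphs.* Let $a=\lceil(\Lambda+4.5)/(63\varepsilon)\rceil$. For small $c$ we have $\Delta<a\le n/4$. In $H$, join each nonterminal to both $s$ and $t$ with weight $3a$. Also give weight $2\Delta$ to each pair of nonterminals that is an edge of $\Gamma_0$. Let $G'=H+\Gamma_b$. Its weights are nonnegative, and are positive on all edges of $H$.

A cut $z$ separating $s$ from $t$ has weight $63ar+O(r)$ in $G'$, and its weights in $G'$ and $H$ differ by $P_b(z)$. Any other cut has a shore $S$ consisting of nonterminals. Its weight in $G'$ is at least $(6a-\Delta)|S|$, and its two weights differ by at most $\Delta|S|$. Since $\max P_b\ge P_b(0)=21\Delta r$, the largest relative error over all cuts is

$$(1+O(1/a))\,\frac{\max P_b}{63ar}.$$

By (4), for sufficiently small $c$ this is at most $(1-c)\varepsilon$ when $f(b)=0$, and at least $(1+2c)\varepsilon$ when $f(b)=1$.

*Hiding $b$.* Make the remaining $h\ge n/2$ vertices the leaves of a heavy star centered at $s$, in both graphs. This does not change the largest relative error. Obtain $G$ from $G'$ by removing weight $2a+2b_j$ from each edge $su_j$, and joining $u_j$ to any $a+b_j$ of the leaves by edges of weight $2$. The weight left on $su_j$ is positive and independent of $b$.

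By Lemma 4, this changes the largest relative error by $O(n^{-4})$. So a checking algorithm computes $f$ composed with the problem of distinguishing weight $a$ from $a+1$ on $h$ bits. This requires $\Omega(n\sqrt{ah})=\Omega(n^{3/2}/\sqrt\varepsilon)$ queries. ∎

## 3 Quantum query complexity of the Laplacian spectrum

Theorem 1 uses a known graph to make precise measurements on an unknown one. We can also supply the known graph ourselves, by constructing a sparsifier of constant accuracy. This leads to an algorithm for the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $L_G$.

**Theorem 5.** *Let $G$ have $n$ vertices and nonzero weights between $1$ and $\operatorname{poly}(n)$. Let $2\le k\le n$ and $0<\varepsilon<1$. There is a quantum algorithm that outputs with high probability numbers $\tilde\lambda_1,\dots,\tilde\lambda_k$ with $|\tilde\lambda_i-\lambda_i|\le\varepsilon\lambda_i$ for all $i\le k$, using*

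$$\widetilde O\big(n^{3/2}+n(nk)^{1/4}/\sqrt\varepsilon\big)$$

*adjacency matrix queries. In particular, the whole spectrum takes $\widetilde O(n^{3/2}/\sqrt\varepsilon)$ queries.*

The best previous worst-case bound we know is $\widetilde O(n^{3/2}/\varepsilon)$, even for $k=2$ [AdW19]. For unweighted graphs, [JJKP18] estimates $\lambda_2$ with $\widetilde O(n/(\varepsilon\sqrt{\lambda_2}))$ queries, which is better when the gap is large but is $\widetilde O(n^2/\varepsilon)$ in general. At $\varepsilon=n^{-1/2}$, sparsification costs about as much as reading the graph. At that accuracy Theorem 5 gives $\lambda_2$ with $\widetilde O(n^{3/2})$ queries, and all eigenvalues with $\widetilde O(n^{7/4})$ queries.

**Theorem 6.** *There is a constant $c>0$ such that, for $1/(cn)\le\varepsilon\le c$, the task in Theorem 5 requires $\Omega(n^{3/2}+n\sqrt{k/\varepsilon})$ quantum adjacency matrix queries.*

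In this range, Theorem 5 is therefore optimal up to logarithms when $k=\Omega(n)$ and when $k\le\varepsilon^2n$. Apers and de Wolf ask whether their sparsification lower bound extends to its applications. For eigenvalues with polynomially bounded weights, in this model, it does not.

### 3.1 The algorithm

The main ingredient trades preprocessing against the cost of accessing the Laplacian. It is a matrix analogue of Hamoudi's method for preparing many copies of a state [Ham22], which learns the largest amplitudes and uses rejection sampling for the rest. For matrices we must decide what "largest" means. We measure weights against the proportionally fair point [Kel97] of a convex set.

**Lemma 7.** *Let $H$ be a known graph with $L_G\preceq2L_H$, and let $1\le q\le n$. After a preprocessing step that makes $\widetilde O(n^2/q)$ queries and succeeds with high probability, a $4$-encoding of $M=L_H^{+/2}L_GL_H^{+/2}$ can be implemented with $\widetilde O(q)$ queries.*

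*Proof.* Let $\mathcal E$ again be the set of pairs within components of $H$. It contains all edges of $G$. For $u\in\mathbb R_{\ge0}^{\mathcal E}$ write $L_u=\sum_eu_e\chi_e\chi_e^T$. The set $\mathcal P=\{u\ge0:L_u\preceq2L_H\}$ is known, compact and convex. It contains $w$ and a strictly positive vector.

Let $\bar w$ maximize $\sum_e\log u_e$ over $\mathcal P$. The derivative at $\bar w$ in the direction $w-\bar w$ is nonpositive, so

$$\sum_{e\in\mathcal E}\frac{w_e}{\bar w_e}\le|\mathcal E|\le n^2.$$

At most $n^2/q^2$ pairs therefore have $w_e>q^2\bar w_e$. Repeated Grover search finds them all, with their weights, using $\widetilde O(n^2/q)$ queries. We now know the vector $u$ with entries $u_e=\max\{w_e,q^2\bar w_e\}$. It satisfies $w\le u$ and

$$L_u\preceq L_G+q^2L_{\bar w}\preceq4q^2L_H.$$

Let $X$ have rows $\sqrt{w_e}\,\chi_e^TL_H^{+/2}$. Then $X$ is the product of $\operatorname{diag}(\sqrt{w_e/u_e})$ and the known matrix with rows $\sqrt{u_e}\,\chi_e^TL_H^{+/2}$, whose norm is at most $2q$. By (T1), $X$ has a $2q$-encoding that makes two queries. Since $X^TX=M\preceq2I$, (T2) gives a $2$-encoding of $X$ with $\widetilde O(q)$ queries, and hence a $4$-encoding of $M$. ∎

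To recover each eigenvalue we must count multiplicities exactly. We use multidimensional amplitude estimation, which Li, Liao and Yang [LLY26] applied to estimating spectral densities in Wasserstein distance.

**Lemma 8.** *Suppose that measuring the state prepared by a unitary $U$ gives an outcome $Y\in\{1,\dots,\ell\}$, where $\ell\le\operatorname{poly}(n)$. Put $F(y)=n\Pr[Y\le y]$, and let $1\le k\le n$. With $\widetilde O(\sqrt{nk})$ uses of $U$ and $U^{-1}$ we can find, with high probability, values $y_1,\dots,y_k$ such that*

$$F(y_i)\ge i-0.7\qquad\text{and}\qquad F(y_i-1)\le i-0.3.$$

*Proof.* By (T4), $\widetilde O(\sqrt{nk})$ uses give an estimate $\tilde F(y)$ of any one $F(y)$, with error at most $0.1\max\{1,\sqrt{F(y)/k}\}$. Starting from $F(0)=0$ and $F(\ell)=n$, binary search finds $y^*$ with

$$\tilde F(y^*-1)<k-\tfrac12\le\tilde F(y^*).$$

Then $F(y^*)\ge k-0.6$. Also $t=F(y^*-1)$ is at most $k$, and we know it to error $0.1$. If its estimate is below $1/2$, output $y_i=y^*$ for all $i$.

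Otherwise $t\ge0.4$, and we know $t$ within a factor $5/4$. Amplitude amplification with $O(\sqrt{n/t})$ uses raises the probability of $Y<y^*$ to a constant, and leaves the distribution conditional on this event unchanged. Apply the second part of (T4) to the amplified state, once for each level of dyadic intervals. Every initial interval is a union of $O(\log\ell)$ dyadic ones. So $\widetilde O(t)$ preparations give all values $\Pr[Y\le y\mid Y<y^*]$ to error $0.1/t$. This takes $\widetilde O(\sqrt{nt})$ uses of $U$ and $U^{-1}$.

Clip these estimates to $[0,1]$ and multiply them by the estimate of $t$. This gives estimates $\tilde F(y)$ with error at most $0.2$ for all $y<y^*$. Output as $y_i$ the first $y\le y^*$ with $\tilde F(y)\ge i-1/2$. ∎

*Proof of Theorem 5.* Put $T=\sqrt{nk}/\varepsilon$. If $T\ge n^2$, we can afford to read the whole graph. Otherwise, construct a $1/2$-spectral sparsifier $H$ with $\widetilde O(n^{3/2})$ queries [AdW19], so that $\frac23L_H\preceq L_G\preceq2L_H$. Run the preprocessing of Lemma 7 with $q=n/\sqrt T$.

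The spectrum of $L_H$ tells us which $\lambda_i$ are zero. For every other $i$, it gives a power of two $s$ with $\lambda_i\in[2s/3,\,4s]$. The nonzero eigenvalues lie between $n^{-2}$ and $\operatorname{poly}(n)$, so only $O(\log n)$ scales $s$ occur.

Fix a scale $s$, and let $C=(L_H+sI)^{-1/2}$. The matrix

$$M_s=C(L_G+sI)C=(CL_H^{1/2})\,M\,(CL_H^{1/2})^T+sC^2$$

has spectrum in $[2/3,2]$. Both $CL_H^{1/2}$ and $\sqrt sC$ are known and have norm at most $1$. By (T1) and (T2), $\widetilde O(1)$ uses of the encoding of $M$ give an $O(1)$-encoding of

$$I-sCM_s^{-1}C=L_G(L_G+sI)^{-1}.$$

Its eigenvalues, in increasing order, are $\nu_i=\lambda_i/(\lambda_i+s)$.

Let $\gamma=\varepsilon/100$. Run phase estimation for this matrix on half of a maximally entangled state, and round the result to a grid of spacing $\gamma$. The outcome $Y$ is distributed as an estimate of $\nu_i$ for a uniformly random $i$. We take this estimate to be within $\gamma$ except with probability $1/(10n)$. Thus $F(y)=n\Pr[Y\le y]$ satisfies

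$$\#\{i:\nu_i\le y-\gamma\}-0.1\le F(y)\le\#\{i:\nu_i\le y+\gamma\}+0.1.$$

Lemma 8 gives grid points $y_1,\dots,y_k$ with $F(y_i)\ge i-0.7$ and $F(y_i-\gamma)\le i-0.3$. Since the two counts are integers, it follows that

$$y_i-2\gamma<\nu_i\le y_i+\gamma.$$

For the indices assigned to scale $s$ we have $\nu_i\in[2/5,4/5]$. So $\tilde\lambda_i=sy_i/(1-y_i)$ has relative error at most $\varepsilon$.

Over all scales we use the encoding of $M$ a total of $\widetilde O(T)$ times. The number of queries is

$$\widetilde O\big(n^{3/2}+n^2/q+qT\big)=\widetilde O\big(n^{3/2}+n\sqrt T\big).\qquad∎$$

### 3.2 The lower bound

*Proof of Theorem 6.* A relative approximation of $\lambda_2$ decides connectivity, which requires $\Omega(n^{3/2})$ queries [DHHM06].

For the second term, put $a=\lfloor1/(4\varepsilon)\rfloor$ and $j=\min\{k,\lfloor n/4\rfloor\}$. Take a heavy star on $\lceil n/2\rceil$ vertices. Join each remaining vertex to either $a$ or $a+1$ of its leaves by unit edges, and call the vertex *light* in the first case. We are promised that the number of light vertices is $j$ or $j-2$. By the counting and composition bounds of Section 2.2, deciding which requires

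$$\Omega\big(\sqrt{jn}\cdot\sqrt{an}\big)=\Omega\big(n\sqrt{k/\varepsilon}\big)$$

queries.

The graph $G'$ of Lemma 4 is a weighted star. Let its edge weights be $d_1\le\dots\le d_{n-1}$. Deleting the row and column of the center from $L_{G'}$ leaves $\operatorname{diag}(d)$, so interlacing gives $d_{j-1}\le\lambda_j(L_{G'})\le d_j$. Hence $\lambda_j(L_{G'})\le a$ if there are $j$ light vertices, and $\lambda_j(L_{G'})\ge a+1$ if there are $j-2$. By Lemma 4, the same holds for $L_G$ up to a factor $1\pm O(n^{-4})$. An estimate of $\lambda_j$ with relative error $\varepsilon$ distinguishes the two cases. ∎

We leave open the exact dependence on $\varepsilon$ for both checking problems, and the gap between Theorems 5 and 6 for intermediate $k$. We also do not know whether the algorithms can be made time-efficient, or whether they extend to the adjacency array model, where the endpoints of a queried edge are not known in advance.
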